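# The critical gain in stochastic gradient estimation of Gibbs fields

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — We study Younes' stochastic gradient algorithm, with steps of order $1/(nU)$, for identifiable exponential Gibbs models with finitely many states whose maximum likelihood estimator exists. We prove almost sure convergence for $U>K$, where $K$ is the largest product of the altitude of a configuration and its depth. For one-parameter models this threshold is exact: if $U<K$, the algorithm diverges with positive probability from almost every initial parameter. We then determine, up to constant factors, the worst-case threshold on every large connected graph of bounded degree, for statistics with bounded one-site variations. With $N$ sites, it has order $N$ on planar graphs, $N^{2-2/d}$ on cubes of $\mathbb Z^d$ ($d\ge2$), and $N^2$ on expanders. The original condition has worst-case order $N^2$ on all of them.

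**RÉSUMÉ.** — Pour un modèle de Gibbs exponentiel fini et identifiable dont le maximum de vraisemblance existe, nous donnons un seuil de convergence presque sûre de l'algorithme de Younes, exact lorsque le paramètre est réel. Nous déterminons son ordre de grandeur dans le pire cas sur tout grand graphe connexe de degré borné.

## 1. INTRODUCTION

A picture with $N$ pixels is commonly described by a Gibbs law proportional to $\exp(-\langle\theta,\alpha(x)\rangle)$, whose normalizing constant is out of reach. To compute the maximum likelihood estimator $\theta_*$, Younes [15] runs a single Gibbs sampler and corrects $\theta$ after each update, with a step $1/((n+1)U)$. The method is now also known as persistent contrastive divergence [14].

Theorem 4.1 of [15] gives almost sure convergence when
$$U>2\mu N\varphi_0. \tag{1}$$
Here $\mu$ is the largest variation of $\alpha$ at one site, and $\varphi_0$ is its largest deviation from the observed value. For the usual models $\mu$ is bounded and $\varphi_0$ has order $N$, so that $U$ must have order $N^2$. The convergence exponent obtained there is smaller than $1/4$.

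Younes [16] later treated general algorithms whose ergodicity deteriorates as the parameter grows. The recent account [17, Theorem 18.5] still asks for a sufficiently small gain. Andrieu, Moulines and Priouret [1] and Andrieu and Vihola [2] allow larger steps, but they change the algorithm by restarts or projections. To our knowledge, the correct condition on $U$ for the unmodified algorithm has not been determined.

In parts 2, 3 and 4 we keep the hypotheses of [15] and replace (1) by $U>K$. The constant $K$ is built from the depths that Hajek [5] used for annealing, and it never exceeds one eighth of the right side of (1). For a real parameter we show that it cannot be lowered. The proof does not ask the sampler to reach equilibrium when $\theta$ is large. The sampler only has to leave the wells that push $\theta$ outwards, and a well that pushes weakly may be very deep.

In part 5 we estimate $K$ for Markov fields on a graph. For nearest-neighbour fields on a finite subset of $\mathbb Z^2$, condition (1) becomes
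$$U>2\mu^2N,$$
for every observation such that $\theta_*$ exists. On a large connected graph of bounded degree, the worst value of $K/\mu^2$ is given, up to factors depending only on the degree, by a packing of subgraphs of large treewidth. Part 6 discusses consequences and limits of these results.

## 2. THE ALGORITHM AND ITS CRITICAL CONSTANT

### 2.1. The model

Let $D$ be a set of $N$ sites, $E$ a finite set and $\Omega=E^D$. We are given a statistic $\alpha:\Omega\to\mathbb R^\nu$ and an observation $x_0\in\Omega$. Put
$$a(x)=\alpha(x)-\alpha(x_0),\qquad \pi_\theta(x)=e^{-\langle\theta,\alpha(x)\rangle}/Z(\theta).$$
Throughout the paper we make the two assumptions of [15]:

- $\mathrm{Var}_\theta(\alpha)$ is positive definite for all $\theta$;
- there is a $\theta_*$ with $\mathbb E_{\theta_*}a=0$.

We write $\lambda_*$ for the smallest eigenvalue of $\mathrm{Var}_{\theta_*}(\alpha)$. Let $\Omega(x,s)$ be the set of configurations equal to $x$ outside the site $s$, and set
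$$\varphi_0=\max_x\|a(x)\|,\qquad \mu=\max\{\|\alpha(x)-\alpha(y)\|:\ x\in\Omega,\ s\in D,\ y\in\Omega(x,s)\}.$$

### 2.2. The algorithm

Fix a sequence of sites $(u_n)$ in which any $R$ consecutive terms cover $D$. The Gibbs sampler has transitions
$$P^n_\theta(x,y)=\pi_\theta(y)/\pi_\theta(\Omega(x,u_n)),\qquad y\in\Omega(x,u_n).$$
Starting from a given $(\theta_0,X_0)$, and writing $\mathcal F_n$ for the past at time $n$, define
$$\mathbb P(X_{n+1}=y\mid\mathcal F_n)=P^n_{\theta_n}(X_n,y),\qquad \theta_{n+1}=\theta_n+\gamma_n\,a(X_{n+1}), \tag{2}$$
where $\gamma_n=1/((n+1)U+n_0)$, with $U>0$ and $n_0\ge0$. The theorem of [15] concerns $n_0=0$.

### 2.3. Altitudes and depths

A *path* is a sequence $z_0,\dots,z_l$ of configurations in which consecutive terms differ at one site at most. For a unit vector $v\in\mathbb R^\nu$, the *altitude* of $x$ is
$$H_v(x)=\langle v,a(x)\rangle,$$
and the *height* of a path is $\max_iH_v(z_i)-H_v(z_0)$.

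Under $\pi_{\theta_*}$ the function $H_v$ has mean zero and positive variance. Hence
$$\min H_v<0. \tag{3}$$
If $H_v(x)\ge0$, we may therefore define the *depth* $\delta_v(x)$ as the least height of a path from $x$ to a configuration of strictly smaller altitude. We put
$$K=\sup\{H_v(x)\,\delta_v(x):\ \|v\|=1,\ H_v(x)\ge0\}. \tag{4}$$

### 2.4. Elementary bounds

Since $H_v(x)+\delta_v(x)\le\varphi_0\le\mu N$, we have
$$K\le\varphi_0^2/4\le\mu N\varphi_0/4. \tag{5}$$
We also have
$$\|\nabla_\theta\log\pi_\theta\|\le2\varphi_0,\qquad \|\nabla_\theta\log P^n_\theta(x,y)\|\le\mu,\qquad \|\theta_n\|\le\|\theta_0\|+\frac{\varphi_0}{U}(1+\log n), \tag{6}$$
the second bound being for $y\in\Omega(x,u_n)$.

In parts 3 and 4, $C$ denotes a constant that may change from line to line. It may depend on the model and on $U,n_0,R$, but never on time.

## 3. PRELIMINARY RESULTS

### 3.1. Occupation times

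#### 3.1.1. *Introduction*

We want to bound the time spent at a configuration from which a lower one can be reached over a moderate barrier. For a fixed chain, one can sum the dissipation of entropy over time, as in Liu et al. [9], and compare densities along a path, as in Holley and Stroock [6].

Here the parameter depends on the trajectory, so we use the entropy of the pair $(\theta_n,X_n)$. The sampler preserves the measure $\pi_\theta(x)\,d\theta$. The correction of $\theta$ is a small translation, which nearly preserves it.

**3.1.2. LEMMA.** — *Let $m\ge2$ and $1\le T\le m$. Start (2) at time $m$ from any configuration, with $\theta_m=\vartheta$. Let $x=z_0,\dots,z_l=y$ be a path, and let $h,h'\ge0$ satisfy*
$$\langle\vartheta,a(z_i)-a(x)\rangle\le h\quad\text{for all }i,\qquad \langle\vartheta,a(y)-a(x)\rangle\le-h'.$$
*Then, with $C$ depending only on the model and on $U,n_0,R$,*
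$$\sum_{n=m}^{m+T}\mathbb P(X_n=x)\le C\left[Te^{-h'}+(\|\vartheta\|+\log m)\,e^{h}\right].$$

**3.1.3. *Proof.*** — After erasing loops we may assume $l<|\Omega|$. Put $B=R|\Omega|$ and $m'=m+T+B$.

*Smoothing.* Replace $\theta_m$ by a uniform point in the ball of radius $1/m$ around $\vartheta$. For a given trajectory of $X$, this shifts all the $\theta_n$ by the same vector. By (6), the probability of that trajectory up to time $m'$ changes by a factor between $e^{-\mu(T+B)/m}$ and $e^{\mu(T+B)/m}$. Since $T\le m$, it suffices to treat the smoothed process.

For $m\le n\le m'$, the parameter stays in a ball $\Theta$ of radius $C$ around $\vartheta$. By (6),
$$C^{-1}\le\pi_\theta/\pi_\vartheta\le C\qquad(\theta\in\Theta). \tag{7}$$

*Entropy.* Let $M$ be the measure $\pi_\theta(z)\,d\theta$ on $\mathbb R^\nu\times\Omega$. Let $f_n$ and $\tilde f_n$ be the densities of $(\theta_n,X_n)$ and $(\theta_n,X_{n+1})$ with respect to $M$. Reversibility of $P^n_\theta$ and translation invariance of Lebesgue measure give
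$$\tilde f_n(\theta,\cdot)=P^n_\theta f_n(\theta,\cdot), \tag{8}$$
$$f_{n+1}(\theta',z)\,\pi_{\theta'}(z)=\tilde f_n(\theta,z)\,\pi_\theta(z),\qquad \theta'=\theta+\gamma_na(z). \tag{9}$$
In particular these densities exist, are bounded, and vanish for $\theta\notin\Theta$.

Write $\mathcal E(f)=\int f\log f\,dM$. By (8), $\tilde f_n$ is the $\pi_\theta$-average of $f_n$ on each set $\Omega(z,u_n)$. Since relative entropy dominates the squared Hellinger distance,
$$\mathcal E(f_n)-\mathcal E(\tilde f_n)=\int f_n\log\frac{f_n}{\tilde f_n}\,dM\ \ge\ \int\Big(\sqrt{f_n}-\sqrt{\tilde f_n}\Big)^2dM=:e_n^2.$$
By (9) and (6),
$$\mathcal E(f_{n+1})-\mathcal E(\tilde f_n)=\mathbb E\log\frac{\pi_{\theta_n}(X_{n+1})}{\pi_{\theta_{n+1}}(X_{n+1})}\le\frac Cm.$$
The explicit form of $f_m$ gives $\mathcal E(f_m)\le C(\|\vartheta\|+\log m)$. Also $\mathcal E(f_{m'})\ge-\mathrm{vol}(\Theta)$, because $t\log t\ge-1$. Summing, we obtain
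$$\sum_{n=m}^{m'-1}e_n^2\le C(\|\vartheta\|+\log m). \tag{10}$$

*Comparison along the path.* Put $F_n(z)=(\int f_n(\theta,z)\,d\theta)^{1/2}$, and define $\tilde F_n$ likewise. By (7), $\pi_\vartheta(z)F_n(z)^2$ is within a constant factor of $\mathbb P(X_n=z)$, and $\pi_\vartheta(z)\tilde F_n(z)^2$ is within a constant factor of $\mathbb P(X_{n+1}=z)$. Thus $\tilde F_n\le CF_{n+1}$.

The triangle inequality in $L^2(d\theta)$ gives $|F_n(z)-\tilde F_n(z)|\le Ce_n\pi_\vartheta(z)^{-1/2}$. Moreover $\tilde F_n$ is constant on $\Omega(z,u_n)$. Therefore
$$F_n(z)\le CF_{n+1}(z')+Ce_n\pi_\vartheta(z)^{-1/2}\qquad\text{for all }z'\in\Omega(z,u_n), \tag{11}$$
including $z'=z$.

Start at $x$ at a time $n\in[m,m+T]$ and follow the path, waiting at each $z_i$ until the site to be changed is visited. We reach $y$ by time $n+B$, and wait there. Since $\pi_\vartheta(z_i)\ge e^{-h}\pi_\vartheta(x)$, applying (11) $B$ times gives
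$$F_n(x)\le CF_{n+B}(y)+Ce^{h/2}\pi_\vartheta(x)^{-1/2}\sum_{k=n}^{n+B-1}e_k.$$
Finally $F_{n+B}(y)^2\le C/\pi_\vartheta(y)\le Ce^{-h'}/\pi_\vartheta(x)$. Squaring and multiplying by $\pi_\vartheta(x)$, we get
$$\mathbb P(X_n=x)\le Ce^{-h'}+Ce^h\sum_{k=n}^{n+B-1}e_k^2.$$
Summation over $n$ and (10) prove the lemma. ∎

### 3.2. Bounded trajectories

#### 3.2.1. *Introduction*

Once boundedness is known, convergence follows from the Poisson equation method of Métivier and Priouret [10]. We include this classical step to identify the exponent.

Put $g(\theta,x)=\mathbb E_\theta a-a(x)$. By [15, Lemma 3.2.2 and (26)–(28)], there are functions $\psi^n_\theta:\Omega\to\mathbb R^\nu$ with
$$\psi^n_\theta-P^n_\theta\psi^{n+1}_\theta=g(\theta,\cdot).$$
These functions and their derivatives in $\theta$ are bounded on compact sets, uniformly in $n$. This statement does not involve $U$.

**3.2.2. LEMMA.** — *If $(\theta_n)$ is almost surely bounded, then almost surely $\|\theta_n-\theta_*\|=o(n^{-\varepsilon})$ for all $\varepsilon<\min(1/2,\lambda_*/U)$.*

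**3.2.3. *Proof.*** — Let $g_n=g(\theta_n,X_{n+1})$ and $b_n=P^n_{\theta_n}\psi^{n+1}_{\theta_n}(X_n)$. Then
$$g_n=\big[\psi^{n+1}_{\theta_n}(X_{n+1})-b_n\big]+\big[b_n-b_{n+1}\big]+\big[b_{n+1}-P^{n+1}_{\theta_n}\psi^{n+2}_{\theta_n}(X_{n+1})\big].$$
Fix $0<\varepsilon<1/2$, multiply by $\gamma_n^{1-\varepsilon}$ and sum. Stopped at the exit of $\theta_n$ from any ball, the first series is a martingale bounded in $L^2$. On a bounded trajectory, the second series converges by summation by parts, and the third bracket is $O(1/n)$. Thus $\sum\gamma_n^{1-\varepsilon}g_n$ converges almost surely. Another summation by parts gives
$$\zeta_n:=\sum_{k\ge n}\gamma_kg_k=o(n^{-\varepsilon}).$$

We have $\mathbb E_{\theta_n}a=-V_n(\theta_n-\theta_*)$, where $V_n$ is the average of $\mathrm{Var}_\theta(\alpha)$ on the segment $[\theta_*,\theta_n]$. Hence $y_n=\theta_n-\theta_*-\zeta_n$ satisfies
$$y_{n+1}=(I-\gamma_nV_n)y_n-\gamma_nV_n\zeta_n.$$
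On a bounded trajectory the symmetric matrices $V_n$ are bounded, with eigenvalues at least some $\lambda>0$. For large $n$,
$$\|y_{n+1}\|\le(1-\lambda\gamma_n)\|y_n\|+o(n^{-1-\varepsilon}).$$
If $\varepsilon<\lambda/U$, the numbers $\xi_n=n^\varepsilon\|y_n\|$ satisfy $\xi_{n+1}\le(1-c/n)\xi_n+o(1/n)$ for some $c>0$, so they tend to zero.

In particular $\theta_n\to\theta_*$, and then $V_n\to\mathrm{Var}_{\theta_*}(\alpha)$. We may now repeat the argument with any $\lambda<\lambda_*$. ∎

## 4. ALMOST SURE CONVERGENCE AND ITS THRESHOLD

**4.1. THEOREM.** — *Consider the algorithm (2) under the assumptions of 2.1 and 2.2, and let $K$ be given by (4).*

(i) *If $U>K$, then for every $(\theta_0,X_0)$, almost surely $\theta_n\to\theta_*$ and*
$$\|\theta_n-\theta_*\|=o(n^{-\varepsilon})\qquad\text{for all }\varepsilon<\min(1/2,\lambda_*/U).$$

(ii) *If $\nu=1$ and $U<K$, then for every $X_0$ and Lebesgue-almost every $\theta_0$, we have $|\theta_n|\to\infty$ with positive probability.*

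By (5), assertion (i) covers every $U$ allowed by (1).

### 4.2. Proof of (i)

By Lemma 3.2.2 it suffices to prove boundedness. We first choose paths uniformly in the direction, then estimate the radial drift, and finally use two supermartingale arguments. Constants may now depend on $\theta_0$.

#### 4.2.1. *First step*

Fix an integer $q\ge3$ such that $K'=U(1-2/q)>K$. We claim that there is $\eta>0$ with the following property. Whenever $\|v\|=1$ and $H_v(x)>-\eta$, some path from $x$, with endpoint $y$ and height $\delta$, satisfies
$$H_v(y)\le H_v(x)-\eta,\qquad (H_v(x)+\eta)\,\delta\le K'. \tag{12}$$

Fix $x$ and a unit vector $v_0$. If $H_{v_0}(x)<0$, the requirement is empty for $v$ near $v_0$ and all small $\eta$. Otherwise, take a path realizing $\delta_{v_0}(x)$. Since $K<K'$, it satisfies (12) for $v$ near $v_0$ and all small $\eta$. Compactness of the sphere and finiteness of $\Omega$ prove the claim.

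#### 4.2.2. *Second step*

Put
$$m_j=j^q,\qquad T_j=m_{j+1}-m_j,\qquad t_j=\log m_j,\qquad \ell_j=t_{j+1}-t_j.$$
For large $j$ we have $j^{q-1}\le T_j\le m_j$. Condition on $\mathcal F_{m_j}$ and write $\theta_{m_j}=\rho v$, with $\rho\ge0$ and $\|v\|=1$. By (6), $\rho\le C\log j$.

Suppose that $H_v(x)>U\rho/t_j-\eta$. The path in (12) then satisfies
$$\rho\delta\le K't_j/U=(q-2)\log j.$$
Apply Lemma 3.1.2 with $h=\rho\delta$ and $h'=\rho\eta$. It shows that the expected fraction of $(m_j,m_{j+1}]$ spent at $x$ is at most $C(e^{-\rho\eta}+j^{-1}\log j)$. Summing over these $x$, and using $H_v\le\varphi_0$, we get
$$\frac1{T_j}\sum_{m_j<n\le m_{j+1}}\mathbb E[H_v(X_n)\mid\mathcal F_{m_j}]\le\frac{U\rho}{t_j}-\eta+C\Big(e^{-\rho\eta}+\frac{\log j}{j}\Big).$$

On this block, $\gamma_n=(1+O(1/j))\,\ell_j/(UT_j)$. Put $\eta'=\eta/(2U)$. We can choose a constant $\rho_0$, and then $j_0$, such that for $\rho\ge\rho_0$ and $j\ge j_0$,
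$$\mathbb E[\langle v,\theta_{m_{j+1}}-\theta_{m_j}\rangle\mid\mathcal F_{m_j}]\le\ell_j\Big(\frac{\rho-\rho_0}{t_j}-\eta'\Big). \tag{13}$$

#### 4.2.3. *End of the proof*

Let $r_j=(\|\theta_{m_j}\|-\rho_0)_+$, the distance from $\theta_{m_j}$ to the ball of radius $\rho_0$ centred at the origin. Comparing $\theta_{m_{j+1}}$ with the projection of $\theta_{m_j}$ on this ball gives
$$r_{j+1}^2\le r_j^2+2r_j\langle v,\theta_{m_{j+1}}-\theta_{m_j}\rangle+C/j^2.$$
By (13), for $j\ge j_0$,
$$\mathbb E[r_{j+1}^2\mid\mathcal F_{m_j}]\le r_j^2+2r_j\ell_j\,(r_j/t_j-\eta')+C/j^2. \tag{14}$$

We use the theorem of Robbins and Siegmund [12]. If nonnegative adapted sequences satisfy $\mathbb E[Y_{j+1}\mid\mathcal G_j]\le Y_j-A_j+B_j$, then almost surely on $\{\sum B_j<\infty\}$ the sequence $Y_j$ has a finite limit and $\sum A_j<\infty$.

Divide (14) by $t_{j+1}^2\ge t_j^2(1+2\ell_j/t_j)$. With $\beta_j=r_j/t_j$, this gives
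$$\mathbb E[\beta_{j+1}^2\mid\mathcal F_{m_j}]\le\beta_j^2-2\eta'\beta_j\frac{t_j\ell_j}{t_{j+1}^2}+\frac C{j^2}.$$
Here $t_j\ell_j/t_{j+1}^2\sim1/(j\log j)$. So $\beta_j$ converges and $\sum\beta_j/(j\log j)<\infty$, which forces $\beta_j\to0$ almost surely.

The positive part of the middle term in (14) is therefore zero for all large $j$, and hence almost surely summable. A second application of the theorem shows that $r_j^2$ has a finite limit. Since the parameter moves by $O(1/j)$ within a block, $(\theta_n)$ is almost surely bounded. ∎

### 4.3. Proof of (ii)

#### 4.3.1. *Choice of a well*

Changing the signs of $\alpha$ and $\theta$ if necessary, we may assume that some $x$ has $a(x)>0$ and $a(x)\delta_1(x)>U$. Among these configurations, choose $x$ with the largest $a(x)$. Put $b=a(x)$ and $\delta=\delta_1(x)$.

Let $S$ be the set of configurations reachable from $x$ by a path on which $a<b+\delta$. By the definition of depth, $a\ge b$ on $S$. Any one-site move out of $S$ leads to a configuration with $a\ge b+\delta$.

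Let $S'=\{z\in S:a(z)>b\}$. The choice of $x$ gives $a(z)\delta_1(z)\le U$ on $S'$. Hence
$$b\,\delta_1(z)<U\qquad(z\in S'). \tag{15}$$

Put $s_n=\sum_{k<n}\gamma_k=U^{-1}\log n+O(1)$ and $w_n=\theta_n-bs_n$. Then
$$w_{n+1}-w_n=\gamma_n\,(a(X_{n+1})-b). \tag{16}$$
Let $A\subset[-L,L]$ be a Borel set of positive measure. Start the algorithm at a large time $m_0=2^{i_0}$, with $X_{m_0}=x$ and $w_{m_0}$ uniform on $A$. Let $\tau$ be the first $n\ge m_0$ for which $X_n\notin S$ or $w_n>L+1$. Before $\tau$ we have $-L\le w_n\le L+1$, and thus $\theta_n>0$.

We shall show that $\mathbb P(\tau<\infty)\to0$ as $m_0\to\infty$. Constants may depend on $A$ and $L$, but not on $m_0$.

#### 4.3.2. *Exit from the well*

Let $\phi_n(\theta,z)$ be the density of $(\theta_n,X_n)$ on the event $\{\tau>n\}$, with respect to Lebesgue measure times counting measure. Define
$$\Phi_n(\theta,z)=C_0\exp\big[\varphi_0(\theta-bs_n)-\theta\,(a(z)-b)\big],$$
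where $C_0=e^{\varphi_0L}/|A|$. Then $\phi_{m_0}\le\Phi_{m_0}$.

Suppose that $\phi_n\le\Phi_n$. For fixed $\theta$, the function $\Phi_n(\theta,\cdot)$ is proportional to $\pi_\theta$. So the density of $(\theta_n,X_{n+1})$ on $\{\tau>n\}$ is also at most $\Phi_n$. For $z\in S$,
$$\Phi_{n+1}(\theta+\gamma_na(z),z)=\Phi_n(\theta,z)\,e^{\gamma_n(a(z)-b)(\varphi_0-a(z))}\ge\Phi_n(\theta,z).$$
Thus $\phi_{n+1}\le\Phi_{n+1}$, and both density bounds hold for all $n\ge m_0$. It follows that
$$\mathbb P(\tau>n,\ X_{n+1}\notin S)\le C\int_{bs_n-L}^{bs_n+L+1}e^{-\theta\delta}\,d\theta\le Cn^{-b\delta/U}.$$
Since $b\delta>U$, the sum over $n\ge m_0$ tends to zero as $m_0\to\infty$.

#### 4.3.3. *End of the proof*

Let $m=2^i\ge m_0$. On $\{\tau>m\}$ we have $\theta_m=(b/U)\log m+O(1)$. For each $z\in S'$, apply Lemma 3.1.2 with $T=m$ and a path realizing $\delta_1(z)$. By (15), and because this path ends strictly below $z$, there is $\kappa>0$ such that
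$$\mathbb E\big[\#\{n\in(m,2m]:X_n\in S'\}\mid\mathcal F_m\big]\le Cm^{1-\kappa}\qquad\text{on }\{\tau>m\}.$$

If $\tau<\infty$ and $X_\tau\in S$, then $w_\tau-w_{m_0}>1$. By (16), this implies
$$\varphi_0\sum_{m_0\le n<\tau}\gamma_n\mathbf 1_{S'}(X_{n+1})>1.$$
By Markov's inequality, the probability of this event is at most $C\sum_{i\ge i_0}2^{-i\kappa}$. Together with 4.3.2, this proves that $\mathbb P(\tau<\infty)\to0$. On $\{\tau=\infty\}$ we have $\theta_n\to+\infty$.

Now fix $X_0$. Choose a trajectory compatible with $(u_n)$ that reaches $x$ and then stays there. Each of its initial segments has positive probability for every $\theta_0$. Along it, $w_n=\theta_0+c$ for large $n$, where $c$ does not depend on $\theta_0$.

Suppose that divergence had probability zero for all $\theta_0$ in a bounded Borel set $A_0$ of positive measure. Taking $A=A_0+c$ and $m_0$ large, the Markov property at time $m_0$ would give a contradiction. ∎

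## 5. MARKOV FIELDS ON A GRAPH

### 5.1. Goals

The constant $K$ involves the whole energy landscape. We now bound it using only $\mu$ and the neighbourhood structure.

Let $G$ be a graph on $D$. The model is *Markov on $G$* if $\alpha$ is a sum of functions, each depending only on the sites of a clique. Subsets of $D$ are identified with the subgraphs they induce.

Define $U_c(G)$ as the infimum of the $U_0\ge0$ with the following property. For all $U>U_0$, algorithm (2) converges almost surely to $\theta_*$ for every Markov model on $G$ with $\mu\le1$ that satisfies 2.1, every visiting sequence as in 2.2, and every initial condition.

We recall the notion of treewidth [13]. A *tree decomposition* of $F\subset D$ assigns to each $s\in F$ a nonempty subtree $\mathcal T_s$ of some tree, so that adjacent sites have intersecting subtrees. The *bag* of a node is the set of sites whose subtree contains it. Let $\omega(F)$ be the least possible size of the largest bag. This is the treewidth plus one, and it equals the maximum of $\omega$ over the components of $F$.

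Let $p_k$ be the largest number of disjoint sets $F\subset D$ with $\omega(F)\ge k$, and put
$$Q(G)=\max_{k\ge1}k^2p_k.$$
Since $p_1=N$ and $kp_k\le N$, we have $N\le Q(G)\le N^2$.

**5.2. THEOREM.** — (i) *Every Markov model on $G$ satisfying 2.1 has $K\le192\,\mu^2Q(G)$.*

(ii) *If $G$ is a finite subset of $\mathbb Z^2$ with nearest-neighbour edges, every such model has $K\le2\mu^2N$.*

(iii) *Suppose that $G$ is connected, with maximum degree $\Delta$ and $N\ge2^{12}\Delta^3$. Then there is a Markov model on $G$ satisfying 2.1, with binary spins, pair interactions and $\nu=1$, for which $K\ge2^{-11}\Delta^{-3}\mu^2Q(G)$. Consequently*
$$2^{-11}\Delta^{-3}\,Q(G)\le U_c(G)\le192\,Q(G). \tag{17}$$

### 5.3. Remarks and examples

Suppose that $\omega(F)\le C|F|^\beta$ for all $F\subset D$, where $\beta\ge1/2$. Among $p$ disjoint sets, one has at most $N/p$ sites. So, if $p_k\ge1$,
$$k^2p_k\le C^2N^{2\beta}p_k^{1-2\beta}\le C^2N^{2\beta}.$$

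This hypothesis follows by recursion if every $F$ can be cut, by removing $O(|F|^\beta)$ sites, into components of at most a fixed fraction, less than one, of its size. Such separators exist with $\beta=1/2$ for planar graphs [8]. They exist with $\beta=1-1/d$ for subsets of $\mathbb Z^d$ whose edges have bounded length [11].

Conversely, $Q(G)\ge\omega(D)^2$, and every tree decomposition has a bag whose removal leaves components of at most $N/2$ sites. The isoperimetric inequality therefore gives $\omega(D)\ge cN^{1-1/d}$ for a cube of $\mathbb Z^d$, and $\omega(D)\ge cN$ for an expander.

For large connected graphs of bounded degree, (17) thus gives:

| Graph | Order of $U_c(G)$ |
|---|---|
| Planar, or of finite range in $\mathbb Z^2$ | $N$ |
| Cube of $\mathbb Z^d$, $d\ge2$ | $N^{2-2/d}$ |
| Expander | $N^2$ |

### 5.4. Two lemmas

For $F\subset D$, let $\sigma(F)$ be its *vertex separation number*. This is the least $b$ for which $F$ can be ordered so that each initial segment has at most $b$ sites adjacent to the rest of $F$. We use three immediate properties:

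- $\sigma$ is monotone under inclusion;
- on a union of disjoint, mutually nonadjacent sets, it is the maximum of its values on these sets;
- adding $k$ sites increases it by at most $k$, as one sees by placing them first.

**5.4.1. LEMMA.** — *Let the model be Markov on $G$, let $\|v\|=1$, and let $W\subset D$. If $H_v(x)\ge\mu|W|$, then $\delta_v(x)\le2\mu\,\sigma(D\setminus W)$.*

**5.4.2. *Proof.*** — Let $y$ minimize $H_v$. For $S\subset D$, let $x^S$ equal $y$ on $S$ and $x$ elsewhere, and put $J(S)=H_v(x^S)-H_v(x)$. Adding a site to $S$ changes $J$ by at most $\mu$. Moreover $J$ is additive on disjoint nonadjacent sets, since no clique meets both. By (3),
$$J(D\setminus W)\le\min H_v-H_v(x)+\mu|W|<0.$$

Let $b=\sigma(D\setminus W)$, and let $\emptyset=S_0\subset S_1\subset\cdots$ be the initial segments of an optimal ordering. For $i\le k$, let $B$ be the set of sites of $S_i$ adjacent to $S_k\setminus S_i$. Then $|B|\le b$ and
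$$J(S_k\setminus B)=J(S_i\setminus B)+J(S_k\setminus S_i).$$
Hence
$$J(S_k\setminus S_i)\le J(S_k)-J(S_i)+2\mu b. \tag{18}$$

Let $j$ be the first index with $J(S_j)<0$, and let $i$ maximize $J(S_i)$ over $0\le i\le j$. Run through the sets $S_k\setminus S_i$ for $k=i,\dots,j$, and then through $S_j\setminus S_k$ for $k=i-1,\dots,0$. This defines a path from $x$ to $x^{S_j}$, whose altitude is smaller than that of $x$.

In the first part $J(S_k)\le J(S_i)$, and in the second $J(S_j)<0\le J(S_k)$. By (18), the height of the path is at most $2\mu b$. ∎

The second lemma combines, over all dyadic scales, a packing argument of Robertson and Seymour [13] with the halving argument used to compare pathwidth and treewidth [7]. Deleting some additional sites avoids the logarithmic factor that halving usually costs.

**5.4.3. LEMMA.** — *Let $Q=Q(G)$ and $w=2^l$, with $l\ge0$ an integer. There is $W\subset D$ with $|W|\le6Q/w$ and $\sigma(D\setminus W)\le8w$.*

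**5.4.4. *Proof.*** — Take $I>l$ with $2^I>N$. We construct sets $D=D_I\supset\dots\supset D_0=\emptyset$ with $\omega(D_i)<2^i$.

Given $D_{i+1}$, take a decomposition of it on a rooted tree $\mathcal T^i$, with bags of size less than $2^{i+1}$. Each connected $F\subset D_{i+1}$ with $\omega(F)\ge2^i$ determines a subtree $\bigcup_{s\in F}\mathcal T_s$. Among these subtrees, select one whose top node is deepest, and mark that node. Every subtree of the family that meets the selected one contains the marked node. Discard all subtrees containing this node, and repeat.

The selected subtrees are disjoint, so they come from disjoint sets $F$. There are therefore at most $Q/4^i$ marked nodes. Let $D_i$ be $D_{i+1}$ without their bags. Every $F$ as above meets one of these bags, so $\omega(D_i)<2^i$.

*Choice of $W$.* For $i\ge l$, put the marked bags in $W$. This uses at most
$$\sum_{i\ge l}2^{i+1}Q/4^i=4Q/w$$
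sites, and ensures that $D\setminus W=D_l\setminus W$.

For $i<l$, we cut $\mathcal T^i$ into components with fewer than $4^{l-i}$ marked nodes each. To do so, take a deepest node having at least $4^{l-i}$ marked descendants, itself included. Declare it a cut node, set it aside with its descendants, and repeat on what remains. There are at most $(Q/4^i)/4^{l-i}=Q/4^l$ cut nodes. Put their bags in $W$. This uses at most
$$\sum_{i<l}2^{i+1}Q/4^l\le2Q/w$$
further sites.

*Bound on $\sigma$.* Fix $i<l$. For a subtree $\mathcal T$ of $\mathcal T^i$, let
$$V(\mathcal T)=\{s\in D_{i+1}\setminus W:\ \mathcal T_s\subset\mathcal T\}.$$
Disjoint subtrees give disjoint nonadjacent sets. We claim that, if $\mathcal T$ has fewer than $2^r$ marked nodes,
$$\sigma(V(\mathcal T))\le\sigma(D_i\setminus W)+r\,2^{i+1}.$$
For $r=0$ this holds because $V(\mathcal T)\subset D_i\setminus W$. For $r\ge1$, remove a node such that each remaining component $\mathcal T'$ has at most half of the marked nodes. The set $V(\mathcal T)$ is covered by the bag of this node and the sets $V(\mathcal T')$. The claim follows by induction.

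Now $D_{i+1}\setminus W$ is the union of the sets $V(\mathcal T)$ over the components left by the cut nodes. Taking $r=2(l-i)$ gives
$$\sigma(D_{i+1}\setminus W)\le\sigma(D_i\setminus W)+(l-i)\,2^{i+2}.$$
Summing over $i<l$, we obtain $\sigma(D\setminus W)\le4w\sum_{r\ge1}r2^{-r}=8w$. ∎

### 5.5. Proof of Theorem 5.2

#### 5.5.1. *Upper bounds*

Let $H=H_v(x)>0$, so that $H\le\mu N\le\mu Q$. Choose a power of two $w$ with $6\mu Q/H\le w<12\mu Q/H$. The set $W$ of Lemma 5.4.3 satisfies $\mu|W|\le H$. Lemma 5.4.1 then gives
$$\delta_v(x)\le16\mu w\le192\mu^2Q/H,$$
which proves (i).

For (ii) we use Baker's device of deleting periodic layers [3]. Let $k=\lceil\mu N/H\rceil$. Some residue class of rows modulo $k$ contains at most $N/k$ sites. Take these sites for $W$, so that $\mu|W|\le H$.

The remaining sites lie in nonadjacent strips of height $k-1$. Ordering each strip column by column, from bottom to top, gives $\sigma(D\setminus W)\le k-1\le\mu N/H$. By Lemma 5.4.1, $H\delta_v(x)\le2\mu^2N$.

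#### 5.5.2. *Disjoint pieces*

A *$k$-piece* is a pair $A\subset F\subset D$, with $|A|=2k$, such that every $S\subset F$ with $|S\cap A|=k$ is joined to $F\setminus S$ by at least $k$ edges. Under the hypotheses of (iii), we claim that there are $p$ disjoint $k$-pieces with
$$pk^2\ge Q/(64\Delta). \tag{19}$$

Write $Q=w^2p_w$. If $w\le4$, then $Q\le4N$. An edge is a $1$-piece, and a maximal matching has at least $(N-1)/(2\Delta)\ge N/(4\Delta)$ edges. This gives (19).

If $w\ge5$, put $k=\lfloor(w-2)/3\rfloor\ge w/7$. There are $p_w$ disjoint sets $F$ of treewidth greater than $3k$. We use the following standard fact [4, §11.2]. A graph of treewidth greater than $3k$ has a set $A'$ of $2k+1$ vertices such that, after removal of any $k$ or fewer vertices, some component contains more than $k$ vertices of $A'$.

In each $F$, take such an $A'$ and remove one of its points $s$ to obtain $A$. Suppose that some $S\subset F$ with $|S\cap A|=k$ had fewer than $k$ boundary edges in $F$. Removing $s$ and one endpoint of each of these edges would leave at most $k$ points of $A'$ in every component, a contradiction. So $(A,F)$ is a $k$-piece. With $p=p_w$ we have $pk^2\ge Q/49$, and (19) holds.

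Since $(pk)^2\ge pk^2$ and $Q\ge N\ge2^{12}\Delta^3$, inequality (19) also gives $pk\ge8\Delta$.

#### 5.5.3. *The model*

Take $E=\{0,1\}$ and the pieces $(A_i,F_i)$, $1\le i\le p$. Let $\alpha=\sum_i\alpha_i$, where
$$\alpha_i(x)=\#\{\text{edges }st\text{ of }F_i:\ x_s\ne x_t\}-\frac12\sum_{s\in A_i}x_s.$$
Then $\mu\le2\Delta$ and $\min\alpha=-pk$.

Choose $x$ so that, on each $F_i$, it minimizes $\alpha_i$ among the configurations with fewer than $k$ ones in $A_i$. Thus $-k/2<\alpha_i(x)\le0$.

A path from $x$ to a smaller value of $\alpha$ must at some time have $k$ ones in some $A_i$. At the first such time $\alpha_i\ge k/2$, while all the other terms are at least their values at $x$. Every such path therefore has height at least $k/2$.

For the observation $x_0$, follow a path from a minimizer of $\alpha$ to $x$, and take the first configuration with $\alpha>-pk$. Then $\alpha(x_0)\le-pk+2\Delta$, so
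$$a(x)\ge pk/2-2\Delta\ge pk/4.$$
The value $\alpha(x_0)$ lies strictly between the extreme values of $\alpha$, so the assumptions of 2.1 hold. By (19),
$$K\ge\frac{pk^2}8\ge\frac Q{512\Delta}\ge\frac{\mu^2Q}{2^{11}\Delta^3}.$$

Dividing $\alpha$ by $\mu$ divides $K$ by $\mu^2$. The lower bound in (17) now follows from Theorem 4.1 (ii). The upper bound follows from Theorem 4.1 (i) and Theorem 5.2 (i). ∎

## 6. SOME REMARKS ON THE USE OF THESE RESULTS

The simulations of [15] use a two-parameter model with spins in $\{0,1\}$ on a $16\times16$ square. There $\mu=2\sqrt2$, and $\varphi_0\ge120\sqrt2$ for every observation. Condition (1) requires at least $U>245\,760$, whereas Theorem 5.2 (ii) allows every $U>4096$. The ratio grows in proportion to the number of pixels. The values $U=1$ and $U=10$ used in those simulations are still below our bound.

The gain also affects the exponent. Suppose that, for a family of nearest-neighbour models on $\mathbb Z^2$, $\mu$ is bounded while $\varphi_0$ and $\lambda_*$ have order $N$. Under (1), $\lambda_*/U$ is $O(1/N)$. With $U=3\mu^2N$, the exponent in Theorem 4.1 stays bounded away from zero as $N$ grows.

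For $U>K$, almost every trajectory satisfies $\|\theta_{n+1}-\theta_n\|=O(1/n)$ and $\|\theta_n-\theta_*\|=O(n^{-\varepsilon})$ for some $\varepsilon>0$. These are the conditions on the parameters in Theorem 5.2 of [15]. Under the other hypotheses of that theorem, estimation and annealing can therefore be run together, with independent random draws, for all $U>K$.

Our statements are asymptotic in $n$ for a fixed model, and the constants in parts 3 and 4 depend on $N$. We do not decide the borderline case $U=K$. For an individual model with $\nu\ge2$, we prove only that $U>K$ is sufficient.
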